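\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\subsectioninline}[1]{\noindent\textbf{#1:}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Star Stability Conditions in Lightning Creation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users of a payment channel network open channels to earn routing fees and to avoid paying them. Avarikioti, Lizurej, Michalak and Yeo gave three conditions under which the star is a Nash equilibrium when recipients are drawn from a Zipf distribution on the degree ranking. Their proof evaluates six strategies of a leaf separately. We derive their theorem, for all $n\ge2$ leaves and all exponents $s\ge0$, from one identity, which also yields a necessary and sufficient condition. We rank nodes as their proof does: degrees are taken in the whole network, and ties favour the centre and then the deviating leaf. A convention of this kind is needed. If tied nodes always share their probabilities, as in their model section, we show that the three conditions are insufficient, and we give the exact conditions that replace them.
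\end{abstract}

\section{Introduction}
\noindent Payment channel networks (PCNs) such as Lightning~\cite{lightning} let users exchange coins without recording every payment on a blockchain. A payment follows a path of channels, and each intermediary collects a fee. Since channels are costly and users choose them selfishly, it is natural to ask which topologies are stable.

Avarikioti, Lizurej, Michalak and Yeo~\cite{lcg} study this question when users prefer to pay nodes of high degree. Their main equilibrium result~\cite[Theorem~8]{lcg} gives sufficient conditions for the star to be a Nash equilibrium. Its proof lists six strategies of a leaf, computes the probability of each type of recipient under each strategy, and then makes five comparisons.

In this work, we remove that enumeration. Every deviation that gives a leaf at least two channels produces the \emph{same order} of the nodes: the centre, the deviating leaf, its new neighbours, and everyone else. The leaf's gain therefore depends only on the total probabilities of two blocks of consecutive ranks. One formula covers all these deviations, and the three conditions can be read off from it.

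One point about the statement needs care. The model section of~\cite{lcg} lets nodes of equal degree share their probabilities. The proof there, however, places the deviating leaf ahead of its new neighbours even when their degrees are equal. We prove the theorem for the ranking used in that proof. For the ranking in the model section the statement is false, and we correct it.

Our contributions are the following:
\begin{itemize}
\item We give a \emph{short, self-contained proof} of~\cite[Theorem~8]{lcg} on its whole parameter range, for the ranking used in its original proof (Theorem~\ref{thm:main}).
\item For that ranking, the same argument gives the \emph{exact parameter space} in which the star is stable (Theorem~\ref{thm:exact}).
\item For \emph{shared ties}, we also find the exact parameter space (Theorem~\ref{thm:ties}), and we show that the original conditions are insufficient for every $n\ge3$ once $s$ is large (Theorem~\ref{thm:counter}). The proof of Theorem~\ref{thm:main} does not use these results.
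\end{itemize}

\section{The Model}
In this section, we recall the game of~\cite[Section~IV]{lcg}.

\subsection{Payment channel networks}
A PCN is a simple undirected graph on $n+1$ nodes, whose edges are the channels. Payments are spread evenly over shortest paths. We write $d(v,w)$ for the distance from $v$ to $w$, $m(v,w)$ for the number of shortest paths between them, and $m_u(v,w)$ for the number of these that pass through $u$. The \emph{star} has a centre $c$ and $n$ leaves. We keep the names centre and leaf after a deviation.

\subsection{PCN transactions}\label{sec:ranking}
\subsectioninline{Transaction distribution}
Fix $s\ge0$ and put
\[
H_k^s=\sum_{j=1}^k\frac1{j^s},\qquad h_k=\frac{H_k^s}{H_n^s}.
\]
A sender $v$ ranks the other $n$ nodes by decreasing degree, and pays the node $w$ of rank $k$ with probability $p_{v,w}=k^{-s}/H_n^s$. Thus the ranks $j+1,\dots,k$ have total probability $h_k-h_j$, and no single recipient has probability above $h_1$.

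\subsectioninline{Ordered ties}
Degrees are taken in the whole network, after the deviation. Ties favour the centre, then the deviating leaf, and are otherwise arbitrary. For every deviation with at least two channels, this is the ranking used in the proof of~\cite[Theorem~8]{lcg}. That proof also averages among interchangeable leaves, and sometimes between the centre and the deviating leaf, but this does not affect the deviating leaf's utility. Section~\ref{sec:ties} treats the other readings.

\subsection{Utility function of a user}
Let $a,b,l\ge0$ be the weight of fees paid, the weight of fees earned, and the cost of a channel. The utility of $u$ is its revenue minus its fees and channel costs:
\begin{align*}
\mathcal U_u={}&b\sum_{\substack{v,w\ne u\\ v\ne w}}p_{v,w}\frac{m_u(v,w)}{m(v,w)}\\
&-a\sum_{v\ne u}p_{u,v}\bigl(d(u,v)-1\bigr)-l\deg(u).
\end{align*}
It is $-\infty$ if $u$ cannot reach some node. Fees are charged per intermediary, as in the calculations of~\cite{lcg}; charging per edge would only subtract the constant $a$. A network is a \emph{Nash equilibrium} if no node can raise its utility by changing its own set of neighbours.

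\section{Stability of the star graph}

\subsection{Conditions for a Nash equilibrium}
We begin with the theorem of Avarikioti et al.\footnote{In condition 3 of \cite[Theorem~8]{lcg}, one denominator is printed as $H_n$. It appears as $H_n^s$ when the condition is restated in the proof of Theorem~9 there.}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $s\ge0$, with ordered ties. The star with $n$ leaves is a Nash equilibrium if the following hold, the last two for all $2\le i\le n-1$:
\begin{enumerate}
\item $a/H_n^s\le 2^s\, l$,
\item $b\cdot\frac i2\cdot\frac{H_{i+1}^s-1-1/2^s}{H_n^s}+a\cdot\frac{H_{i+1}^s-1}{H_n^s}\le l\, i$,
\item $b\cdot\frac i2\cdot\frac{H_{n}^s-1-1/2^s}{H_n^s}+a\cdot\frac{H_{i+1}^s-2}{H_n^s}\le l\,(i-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The centre can only close channels, which disconnects the network. A leaf $u$ has utility $-a(1-h_1)-l$ in the star. No other single channel does better, since $u$ then forwards nothing and reaches only one recipient for free.

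So let $u$ choose at least two channels. Let $A$ be the set of leaves it joins and $i=|A|$. Put $\eps=1$ if $u$ closes its channel to $c$, and $\eps=0$ otherwise, so that $1+\eps\le i\le n-1$. The degrees of $c$, of $u$, of the nodes of $A$, and of the remaining leaves are
\begin{equation}\label{eq:order}
n-\eps\ \ge\ i+1-\eps\ \ge\ 2\ >\ 1,
\end{equation}
so they are ranked in this order. Hence $u$ sees $A$ at ranks $2,\dots,i+1$, and each node of $A$ sees the rest of $A$ at ranks $3,\dots,i+1$. These two blocks have probabilities
\begin{equation}\label{eq:blocks}
x=h_{i+1}-h_1\quad\text{and}\quad q=h_{i+1}-h_2 .
\end{equation}

The nodes other than $u$ still form a star. So $u$ forwards only between two nodes of $A$, where it lies on one of the two shortest paths, and its revenue is $biq/2$. Its own payments use no intermediary to reach $A$, $\eps$ to reach $c$, and $1+\eps$ to reach any other node. Its fees are therefore $a[\eps h_1+(1+\eps)(1-h_1-x)]$, and its gain over the star is
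\begin{equation}\label{eq:gain}
\Delta(i,\eps)=\frac{bi}{2}\,q+a\bigl((1+\eps)x-\eps\bigr)-l(i-\eps).
\end{equation}

The inequality $\Delta(i,0)\le0$ is condition~1 for $i=1$ and condition~2 for $i\ge2$. The inequality $\Delta(i,1)\le0$ follows from condition~3, because $h_{i+1}\le1$ gives $q\le1-h_2$ and $2x-1\le h_{i+1}-2h_1$.
\end{proof}

Since \eqref{eq:gain} is an equality, we also obtain a characterisation.

\begin{theorem}\label{thm:exact}
Let $n\ge2$ and $s\ge0$, with ordered ties, and define $\Delta$ by \eqref{eq:blocks} and \eqref{eq:gain}. The star is a Nash equilibrium if and only if $\Delta(i,\eps)\le0$ for all $\eps\in\{0,1\}$ and $1+\eps\le i\le n-1$.
\end{theorem}

\begin{proof}
Each such $\Delta(i,\eps)$ is the gain of an available deviation. All other deviations were excluded above without using conditions 1--3.
\end{proof}

This region can be strictly larger than that of Theorem~\ref{thm:main}. For $s=a=0$ and $n\ge4$, it is $b\le 2nl/(n-1)$, whereas condition~3 requires $b\le nl/(n-2)$.

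\subsection{Rankings with shared ties}\label{sec:ties}
We say that ties are \emph{shared} if nodes of equal degree divide the total probability of their ranks equally. The definition in~\cite[Section~II-B]{lcg} shares ties, and it also deletes the sender before degrees are counted. We treat shared ties both without and with this deletion.

\begin{theorem}\label{thm:ties}
Let $n\ge2$ and $s\ge0$, with shared ties. The criterion of Theorem~\ref{thm:exact} is necessary and sufficient after the following changes.
\begin{enumerate}
\item[(a)] If degrees are taken in the whole network, only $\Delta(2,1)$ changes. For $n\ge4$, it is given by \eqref{eq:gain} with $q=(h_3-h_1)/2$. For $n=3$, it equals $b/3+a(2/3-h_1)-l$.
\item[(b)] If the sender is deleted and $n\ge3$, use $x=i(1-h_1)/(n-1)$ in \eqref{eq:gain}, and replace $q$ in the three cases of Table~\ref{tab:q}. If the sender is deleted and $n=2$, the criterion is $a\le2l$.
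\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Values of $q$ with shared ties and the sender deleted}
\label{tab:q}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
$(i,\eps)$ & $n=3$ & $n=4$ & $n\ge5$\\ \hline
$(2,0)$ & $1/3$ & $(h_3-h_1)/2$ & $(h_3-h_1)/2$\\
$(2,1)$ & $h_1$ & $h_2/2$ & $h_2-h_1$\\
$(3,1)$ & -- & $1/2$ & $2(h_4-h_1)/3$
\end{tabular}
\end{table}

\begin{proof}
Shortest paths do not depend on the ranking, and still no recipient has probability above $h_1$. So we only need to recheck the probabilities used in the proof of Theorem~\ref{thm:main}.

(a) In the star, $p_{u,c}=h_1$ as before. If $u$ has at least three channels, the middle inequality in \eqref{eq:order} is strict, so $p_{u,c}$, $x$ and $q$ are unchanged. If $(i,\eps)=(1,0)$, there is no revenue, and the non-neighbours of $u$ still have total probability $1-h_2$.

This leaves $(i,\eps)=(2,1)$. For $n\ge4$, the centre alone has the highest degree, so $p_{u,c}$ and $x$ are unchanged. Each node of $A$ sees the other one tied with $u$ for ranks 2 and 3, which gives $q$. For $n=3$, the network is a 4-cycle and all probabilities are $1/3$, so $u$ earns $b/3$ and pays $a/3$ in fees.

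(b) The ranking made by $u$ no longer depends on its strategy. For $n=2$, both recipients have probability $1/2$, so a second channel saves $a/2$ and earns nothing. For $n\ge3$, the centre has probability $h_1$ and the other leaves share $1-h_1$ equally, which gives $x$.

After a sender in $A$ is deleted, the degrees of $c$, of $u$, of the other $i-1$ nodes of $A$, and of the remaining leaves are
\[
n-1-\eps,\qquad i-\eps,\qquad 2,\qquad 1 .
\]
So $q$ is unchanged if $i-\eps\ge3$, and it is still $0$ if $i=1$. Sorting these degrees in the three remaining cases gives Table~\ref{tab:q}.
\end{proof}

Finally, we show that the tie convention cannot be dropped from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:counter}
Let ties be shared, with or without deletion of the sender. For every $n\ge3$ and all sufficiently large $s$, there are $a,b,l>0$ that satisfy conditions 1--3 and for which the star is not a Nash equilibrium.
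\end{theorem}

\begin{proof}
Take $s\ge2$, so that $h_1\ge1/2$, and let $a=l=1$ and $b=1/(1-h_2)$. Condition~1 is clear. The left sides of conditions 2 and 3 are at most $(i+1)/2$ and $i/2$ respectively, so these hold too.

Let a leaf replace its channel to $c$ by channels to two other leaves. Its fees and channel costs total at most $4$. By the case $(2,1)$ above, each of its two neighbours pays the other with probability at least $(h_2-h_1)/2$. Its revenue is thus at least
\[
\frac{h_2-h_1}{2(1-h_2)}\ \ge\ \frac{(3/2)^s}{2(n-2)},
\]
which exceeds $4$ for large $s$. Its utility is then positive, whereas in the star it is negative.
\end{proof}

For a small example, take $n=3$, $s=1$ and $(a,b,l)=(1,33,6)$. After multiplication by $H_3^1=11/6$, the conditions read $1\le22$, $11+\frac56\le22$ and $11-\frac16\le11$. With shared ties, the same deviation earns at least $11$, pays at most $1$ in fees, and adds $6$ in channel costs, so it is profitable.

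\section{Related work}
Network creation games go back to Fabrikant et al.~\cite{fabrikant}. Avarikioti, Scheuner and Wattenhofer~\cite[Section~3.3]{creation} and Avarikioti, Heimbach, Wang and Wattenhofer~\cite[Theorem~7]{ride} analyse the star in PCNs with uniform transactions. Both express the gain of a leaf through the number of channels it opens, and both use the fact that it captures half of the traffic between its new neighbours. We take these two ideas from them.

The closest work is~\cite{lcg}, which is the source of the model and of Theorem~\ref{thm:main}, and which contains the only earlier proof we know. The expression $\Delta(i,0)$ appears there in the comparison for the fifth strategy. Our proof differs in using the common order \eqref{eq:order} to handle all the listed deviations with two or more channels at once, without computing individual rank factors. It also covers a leaf that moves its only channel, a deviation not listed in~\cite{lcg} for $n\ge3$. Moreover, when $u$ leaves the centre, we count two intermediaries on the way to a leaf outside $A$, where~\cite{lcg} counts one. The exact count is needed for Theorem~\ref{thm:exact}.

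The approximation algorithms of~\cite{lcg} rest on known results on submodular maximisation and are not treated here. Guasoni et al.~\cite{topology} study the different question of which PCN topologies minimise cost.

\section{Conclusion and Future Work}
With ordered ties, the stability conditions of~\cite{lcg} follow from one chain of degree inequalities and one identity, and that identity describes exactly when the star is stable. With shared ties the original conditions can fail, and the same calculation supplies the correct ones.

A natural next case is the complete bipartite graph, which can be stable under uniform transactions~\cite{ride}. A deviation there also creates few distinct degrees, so summing over blocks of ranks may again be useful.

\begin{thebibliography}{9}
\bibitem{lightning} J.~Poon and T.~Dryja, ``The Bitcoin Lightning Network: Scalable off-chain instant payments,'' white paper, 2016.
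\bibitem{lcg} Z.~Avarikioti, T.~Lizurej, T.~Michalak, and M.~Yeo, ``Lightning creation games,'' in \emph{Proc. 43rd IEEE ICDCS}, 2023, pp.~603--613. arXiv:2306.16006.
\bibitem{fabrikant} A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou, and S.~Shenker, ``On a network creation game,'' in \emph{Proc. 22nd ACM PODC}, 2003, pp.~347--351.
\bibitem{creation} G.~Avarikioti, R.~Scheuner, and R.~Wattenhofer, ``Payment networks as creation games,'' arXiv:1908.00436, 2019.
\bibitem{ride} Z.~Avarikioti, L.~Heimbach, Y.~Wang, and R.~Wattenhofer, ``Ride the Lightning: The game theory of payment channels,'' in \emph{Financial Cryptography and Data Security}, 2020. arXiv:1912.04797.
\bibitem{topology} P.~Guasoni, G.~Huberman, and C.~Shikhelman, ``Lightning Network economics: Topology,'' \emph{Management Science}, vol.~71, no.~7, pp.~5477--5490, 2025.
\end{thebibliography}

\end{document}
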